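# Tight Regret Bounds for Hierarchical Bayesian Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical Bayesian bandit is a family of bandit tasks whose parameters are scattered around an unknown common mean. We determine the worst-case Bayes regret of the linear Gaussian model up to a universal constant, jointly in the number of tasks $m$, the horizon $n$, the dimension, the noise, both prior widths, and the number of concurrent tasks. Hierarchical Thompson sampling attains this rate under any adaptive task schedule, provided that concurrent tasks use independent samples. In particular, the best known bound improves from $O(m\sqrt{n\log n})$ to $O(m\sqrt n)$, no condition number appears, and concurrency has an additive cost without forced exploration. We also show that the per-task regret depends on an effective dimension of the task covariance instead of the ambient dimension. The proofs write the regret exactly through smoothed Hessians of the optimal reward and compare these Hessians across tasks.

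## 1 INTRODUCTION

In a *linear bandit*, an agent repeatedly picks an action in $\mathbb R^d$ and receives a noisy reward whose mean is linear in an unknown parameter. Many applications involve a population of such problems, for instance one per user of a recommender system. When the problems are alike, exploration in one of them can save exploration in the others.

Hong et al. (2022a) modeled this as a *hierarchical Bayesian bandit*. A hyper-parameter is drawn from a Gaussian of width $\sigma_q$, and $m$ task parameters are drawn around it with width $\sigma_0$. Each task is visited $n$ times, up to $L$ tasks are served at once, and the reward noise is $\sigma$. They proved that hierarchical Thompson sampling (HierTS) has Bayes regret $O(m\sqrt{n\log n\log(mn)})$, and left matching lower bounds open. Their constants grow with the prior widths and the condition number of the task covariance, and their concurrent bound needs $dm$ forced actions. Guan and Xiong (2024) improved the rate to $O(m\sqrt{n\log n})$, the best bound that we know of.

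We find the worst-case regret in all of these parameters. Let
$$
R_d(\tau,n)=\min\Big\{\tau\sqrt d\,n,\ \ \sigma d\sqrt n+\tau d\sqrt{d+\log n}\Big\}.
$$
Up to a universal constant, the answer is
$$
m\,R_d(\sigma_0,n)+R_d(\sigma_q,mn)+L\sigma_q\sqrt d. \tag{1}
$$
The three terms are the costs of learning the tasks, learning the hyper-parameter, and acting in the first round. We prove both the upper and the lower bound. We then refine the part of the regret that is linear in $m$. For a task covariance of rank $k$, it becomes $mR_k(\sigma_0,n)$, which does not involve $d$.

Single-task bounds do not yield (1). Applied task by task, they pay for the hyper-prior $m$ times and never reach the rate $\sigma d\sqrt{mn}$ of nearly identical tasks. Pooling the tasks is not immediate either, because they have different optimal actions and the schedule may depend on what has been learned about them. Our main new tool is a comparison between the curvature of the optimal reward in each task and that of its population average, valid for every schedule.

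Sections 2 to 4 present the model, the algorithm, and its posterior. Section 5 develops the tools and Section 6 states the bounds. Section 7 discusses earlier work. The longer proofs are in the appendices.

## 2 SETTING

We write $[n]=\{1,\dots,n\}$ and $\log_+x=\max\{\log x,0\}$. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. All projectors are orthogonal, and $c,C>0$ are universal constants.

All tasks share a fixed compact action set $\mathcal A$ in the unit ball of $\mathbb R^d$. The model is
$$
\mu_*\sim\mathcal N(\mu_q,\Sigma_q),\qquad
\theta_{s,*}\mid\mu_*\sim\mathcal N(\mu_*,\Sigma_0),\qquad
Y_{s,t}\mid A_{s,t},\theta_{s,*}\sim\mathcal N(A_{s,t}^\top\theta_{s,*},\sigma^2),
$$
with conditionally independent draws. The agent knows $\mu_q,\Sigma_q,\Sigma_0$, and $\sigma>0$. The covariances may be singular, and satisfy $\lambda_1(\Sigma_q)\le\sigma_q^2$ and $\lambda_1(\Sigma_0)\le\sigma_0^2$.

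In round $t$, the agent chooses an action $A_{s,t}$ for every task in a set $\mathcal S_t\subseteq[m]$, and afterwards sees the rewards. The set has size at most $L\le m$. It is an arbitrary function of the history $H_t$ before round $t$, which may include an independent random seed. No task is visited more than $n$ times. The *Bayes regret* is
$$
\mathcal{BR}(m,n)=\mathbb E\sum_{t\ge1}\sum_{s\in\mathcal S_t}\Big(\max_{a\in\mathcal A}a^\top\theta_{s,*}-A_{s,t}^\top\theta_{s,*}\Big).
$$
Extending a schedule cannot lower the regret, and empty rounds can be skipped. So we assume that every task is visited exactly $n$ times, and that all $N=mn$ interactions occur in the first $N$ rounds.

## 3 ALGORITHM

In round $t$, HierTS does the following, independently for each $s\in\mathcal S_t$.

1. Draw $\mu_{s,t}$ from the posterior of $\mu_*$ given $H_t$.
2. Draw $\theta_{s,t}$ from the posterior of $\theta_{s,*}$ given $H_t$ and $\mu_*=\mu_{s,t}$.
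3. Play $A_{s,t}\in\arg\max_{a\in\mathcal A}a^\top\theta_{s,t}$, with a fixed measurable rule for ties.

For $L=1$, this is exactly the algorithm of Hong et al. (2022a). For $L>1$, they share one draw in Step 1 among all tasks of the round. Section 6.4 shows that sharing can increase the regret by a factor of order $d$.

## 4 HIERARCHICAL GAUSSIAN POSTERIORS

We collect all unknowns in one standard normal vector $\xi=(\xi_0,\dots,\xi_{m+1})$ with blocks in $\mathbb R^d$. Then
$$
\theta_{s,*}=\mu_q+\Phi_s\xi,\qquad \Phi_sx=\Sigma_q^{1/2}x_0+\Sigma_0^{1/2}x_s .
$$
Task $m+1$ is a *ghost task*, which is never scheduled.

Number the interactions $i=1,\dots,N$ by round, and by task index within a round. Interaction $i$ has round $t(i)$, task $s(i)$, action $A_i$, reward $Y_i$, and feature $X_i=\Phi_{s(i)}^\top A_i$. Given $H_t$, the law of $\xi$ is $\mathcal N(\hat\xi_t,V_t)$, where
$$
V_t^{-1}=I+\sigma^{-2}\sum_{t(i)<t}X_iX_i^\top,\qquad
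\hat\xi_t=\sigma^{-2}V_t\sum_{t(i)<t}X_i(Y_i-A_i^\top\mu_q).
$$
Equivalently to Section 3, HierTS draws a fresh $\xi_i'\sim\mathcal N(\hat\xi_{t(i)},V_{t(i)})$ and acts optimally for $\mu_q+\Phi_{s(i)}\xi_i'$. Let $\mathcal F_i$ be generated by $H_{t(i)}$ and $A_1,\dots,A_{i-1}$, and let $\mathbb E_i$ be the expectation given $\mathcal F_i$.

Like Desautels et al. (2014), we also use covariances that are updated before the rewards arrive. For a fixed projector $\Pi$, let
$$
G_i=\sigma^{-2}\sum_{j<i}X_jX_j^\top,\qquad U_i^\Pi=\Pi(I+\Pi G_i\Pi)^{-1}\Pi .
$$
This is the covariance of $\xi$ given $(I-\Pi)\xi$ and the first $i-1$ observations. Clearly $U_i^\Pi\preceq\Pi$, and block inversion gives $U_i^\Pi\preceq U_i^I\preceq V_{t(i)}\preceq I$. We drop the superscript when $\Pi$ is clear. With $Z_i=U_i^{1/2}X_i$ and $w_i=\|Z_i\|$, the Sherman–Morrison formula reads
$$
U_i-U_{i+1}=\frac{U_i^{1/2}Z_iZ_i^\top U_i^{1/2}}{\sigma^2+w_i^2}. \tag{2}
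$$

## 5 KEY IDEAS IN THE ANALYSIS

We need two facts about an $\ell$-Lipschitz function $\varphi$ of a standard normal vector (Boucheron et al., 2013). The Poincaré inequality gives $\operatorname{var}\varphi\le\ell^2$, and concentration gives $\mathbb P(\varphi\ge\mathbb E\varphi+y)\le e^{-y^2/(2\ell^2)}$ for $y\ge0$. We also use Fischer's inequality: the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks.

### 5.1 Bayes Regret Identity

The optimal reward in task $s\in[m+1]$ and its population average are
$$
f_s(x)=\max_{a\in\mathcal A}a^\top(\mu_q+\Phi_sx),\qquad f_0(x)=\mathbb E[f_1(\xi)\mid\xi_0=x_0].
$$
These functions are convex and Lipschitz. For $0\le s\le m+1$, let $M_{s,t}$ be the Hessian at $\hat\xi_t$ of the convolution $f_s*\mathcal N(0,V_t)$, and let $J_s=M_{s,N+1}$.

The matrices $M_{s,t}$ are positive semi-definite. They are bounded, since the eigenvalues of $V_t$ are bounded away from zero. Their rank is at most $d$, because the range of $M_{0,t}$ lies in block $0$ and that of $M_{s,t}$, for $s\ge1$, lies in the range of $\Phi_s^\top$.

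The feature $X_i$ is a subgradient of $f_{s(i)}$ at $\xi_i'$, and so it is almost surely the gradient. Gaussian integration by parts gives
$$
\mathbb E_i\big[X_i(\xi_i'-\hat\xi_{t(i)})^\top\big]=M_{s(i),t(i)}V_{t(i)}. \tag{3}
$$

**Lemma 1.**

(a) *The mean of $J_s$ given $H_t$ and the actions of round $t$ is $M_{s,t}$.*

(b) $\mathcal{BR}(m,n)=\mathbb E\sum_i\operatorname{tr}(V_{t(i)}J_{s(i)})$.

(c) *For $s\ge1$ and a fixed projector $\Pi$, we have $\mathbb E\operatorname{tr}(\Pi J_s)\le\|\Phi_s\Pi\|_F$.*

The event $\{t(i)=t,\ s(i)=s\}$ is determined by $H_t$. Hence (a) lets us exchange $J_{s(i)}$ and $M_{s(i),t(i)}$ in $\mathbb E\operatorname{tr}(WJ_{s(i)})$, for any bounded $W$ determined by $\mathcal F_i$ and $A_i$. The same holds for $J_0$ and $J_{m+1}$.

*Proof.* (a) Under this conditioning, $V_{t+1}$ is fixed and $\hat\xi_{t+1}\sim\mathcal N(\hat\xi_t,V_t-V_{t+1})$. Differentiate
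$$
f_s*\mathcal N(0,V_t)=\big(f_s*\mathcal N(0,V_{t+1})\big)*\mathcal N(0,V_t-V_{t+1})
$$
twice at $\hat\xi_t$. This shows that $M_{s,t+1}$ has conditional mean $M_{s,t}$, and the claim follows by iteration.

(b) The regret of interaction $i$ equals $f_{s(i)}(\xi)-f_{s(i)}(\xi_i')+X_i^\top(\xi_i'-\xi)$. Given $\mathcal F_i$, the vectors $\xi$ and $\xi_i'$ are i.i.d. So the conditional regret is $\mathbb E_i[X_i^\top(\xi_i'-\hat\xi_{t(i)})]$. Now use (3) and (a).

(c) We have $\mathbb EJ_s=M_{s,1}=\mathbb E[\nabla f_s(\xi)\xi^\top]$. Almost surely $\nabla f_s(\xi)=\Phi_s^\top a$ for some $a\in\mathcal A$. Thus the trace is at most $\mathbb E\|\Phi_s\Pi\xi\|\le\|\Phi_s\Pi\|_F$. ∎

### 5.2 Reduction of Concurrent Rounds

Define the *virtual regret*
$$
\mathcal V(\Pi)=\mathbb E\sum_i\operatorname{tr}(U_i^\Pi J_{s(i)}).
$$
When $L=1$, Lemma 1 says that $\mathcal{BR}(m,n)=\mathcal V(I)$. In general, we charge each interaction to one in an earlier round, as Contal et al. (2013) and Nava et al. (2022) do in batched optimization. The new obstacle is that $m$ interactions have no predecessor in their own task. The ghost task reduces this number to $L$.

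**Lemma 2.** $\mathcal{BR}(m,n)\le2\mathcal V(I)+L\sqrt{\operatorname{tr}(\Sigma_0+\Sigma_q)}$.

*Proof.* Take $\Pi=I$, and note that $V_{t(i')}\preceq U_i$ whenever $t(i')>t(i)$. Compare each repeat visit to a task with the preceding visit to that task. By Lemma 1(b), the repeat visits contribute at most $\mathcal V(I)$.

Now let $i$ be the first visit to task $s$, which is an event in $\mathcal F_i$. All earlier features vanish on blocks $s$ and $m+1$. Swapping these blocks preserves $\hat\xi_{t(i)}$, $V_{t(i)}$, and $U_i$, and it exchanges $f_s$ with $f_{m+1}$. Therefore
$$
\operatorname{tr}(WM_{s,t(i)})=\operatorname{tr}(WM_{m+1,t(i)})\qquad\text{for }W\in\{V_{t(i)},U_i\}.
$$
By Lemma 1(a), we can replace $J_{s(i)}$ with $J_{m+1}$ in the first-visit terms of both $\mathcal{BR}(m,n)$ and $\mathcal V(I)$.

Let $i_1<\dots<i_m$ be the first visits. Since $t(i_{j+L})>t(i_j)$, we have $\sum_jV_{t(i_j)}\preceq LI+\sum_jU_{i_j}$. So the first visits contribute at most $L\,\mathbb E\operatorname{tr}J_{m+1}+\mathcal V(I)$. Lemma 1(c) completes the proof. ∎

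### 5.3 Self-Bounding Inequality

Fix $\Pi$ and define the whitened Hessians
$$
K_i=U_i^{1/2}M_{s(i),t(i)}U_i^{1/2},\qquad K_i^0=U_i^{1/2}M_{0,t(i)}U_i^{1/2}.
$$
Then $\mathcal V(\Pi)=\mathbb E\sum_i\operatorname{tr}K_i$. Without changing the law of the process, we generate the samples as
$$
\xi_i'=\hat\xi_{t(i)}+U_i^{1/2}g_i+(V_{t(i)}-U_i)^{1/2}g_i',
$$
with fresh independent standard normal vectors $g_i,g_i'$. The mean of $g_i$ given $\mathcal F_i$ and $\xi_i'$ is $U_i^{1/2}V_{t(i)}^{-1}(\xi_i'-\hat\xi_{t(i)})$. Hence (3) gives $\mathbb E_i[Z_ig_i^\top]=K_i$.

**Lemma 3.** *Let $j\ge1$ and $Q\succeq0$ be $\mathcal F_i$-measurable, with $\operatorname{rank}Q\le k$. Let $P_i$ project on the eigenspaces of $Q$ with eigenvalue at least $\sigma/\sqrt j$. Then*
$$
\operatorname{tr}Q\le\frac{\sigma k}{\sqrt j}+\frac j2\,\mathbb E_i\frac{Z_i^\top QZ_i}{\sigma^2+w_i^2}
+\operatorname{tr}\big(P_i(Q-K_i)\big)+\mathbb E_i\big[\|P_ig_i\|\,w_i\mathbb 1\{w_i>\sigma\}\big].
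$$

*Proof.* Let $\gamma=\sigma/\sqrt j$ and $p=\operatorname{rank}P_i$. Then
$$
\operatorname{tr}Q\le(k-p)\gamma+\operatorname{tr}\big(P_i(Q-K_i)\big)+\mathbb E_i[g_i^\top P_iZ_i].
$$
If $w_i>\sigma$, use $g_i^\top P_iZ_i\le\|P_ig_i\|w_i$. If $w_i\le\sigma$, use $\gamma P_i\preceq Q$ and $\sigma^2+w_i^2\le2\sigma^2$ to get
$$
g_i^\top P_iZ_i\le\gamma\|P_ig_i\|^2+\frac{\|P_iZ_i\|^2}{4\gamma}
\le\gamma\|P_ig_i\|^2+\frac j2\cdot\frac{Z_i^\top QZ_i}{\sigma^2+w_i^2}.
$$
Finally, $\mathbb E_i\|P_ig_i\|^2=p$. ∎

The second term in Lemma 3 will be absorbed by the left-hand side. For any indices $i_1<\dots<i_p$, monotonicity gives $\sum_{l\ge j}(U_{i_l}-U_{i_l+1})\preceq U_{i_j}$. Summing over $j$,
$$
\sum_j j\,(U_{i_j}-U_{i_j+1})\preceq\sum_jU_{i_j}.
$$
This holds on every sample path. Take the trace against $J_s$ along the visits to task $s$, or against $J_0$ along all interactions. Let $j_i$ count the visits to task $s(i)$ up to and including $i$. By (2) and Lemma 1(a),
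$$
\mathbb E\sum_ij_i\frac{Z_i^\top K_iZ_i}{\sigma^2+w_i^2}\le\mathcal V(\Pi),\qquad
\mathbb E\sum_ii\,\frac{Z_i^\top K_i^0Z_i}{\sigma^2+w_i^2}\le\mathbb E\sum_i\operatorname{tr}K_i^0. \tag{4}
$$
No log-determinant appears in these inequalities.

### 5.4 Comparison Across Tasks

The second inequality in (4) pools all interactions, but it concerns the population average, while the actions are chosen for individual tasks. The next lemma connects the two.

**Lemma 4.** *For every schedule, $\mathbb E\sum_i\|K_i-K_i^0\|_F\le\sqrt2\,\sigma_0N$.*

*Proof.* Condition on $\mathcal F_i$ and write $s=s(i)$, $t=t(i)$. For a standard normal $g$, let $\varphi(g)=(f_s-f_0)(\hat\xi_t+V_t^{1/2}g)$. Differentiating the Gaussian density twice gives
$$
\Delta:=V_t^{1/2}(M_{s,t}-M_{0,t})V_t^{1/2}=\mathbb E_g[\varphi(g)(gg^\top-I)].
$$
The variance of $g^\top\Delta g$ is $2\|\Delta\|_F^2$. By the Cauchy–Schwarz inequality,
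$$
\|\Delta\|_F^2=\mathbb E_g[\varphi(g)(g^\top\Delta g-\operatorname{tr}\Delta)]\le\sqrt{2\,\mathbb E_g\varphi(g)^2}\;\|\Delta\|_F .
$$
Since $U_i^{1/2}V_t^{-1/2}$ is a contraction,
$$
\|K_i-K_i^0\|_F^2\le\|\Delta\|_F^2\le2\,\mathbb E_i\big[(f_{s(i)}(\xi)-f_0(\xi))^2\big].
$$
The quantity inside the last expectation depends on $i$ only through the task, and each task occurs $n$ times. Thus
$$
\mathbb E\sum_i\|K_i-K_i^0\|_F^2\le2n\sum_{s=1}^m\mathbb E\operatorname{var}[f_s(\xi)\mid\xi_0]\le2N\sigma_0^2 .
$$
The last step is the Poincaré inequality, as $f_s$ is $\sigma_0$-Lipschitz in block $s$. Another application of Cauchy–Schwarz gives the claim. ∎

### 5.5 Burn-In

It remains to control the last term in Lemma 3, where the uncertainty exceeds the noise. Zhu et al. (2026) use such a split for a single task. Our version charges the two levels of the hierarchy separately, and is proved in Appendix A.

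**Lemma 5.** *Let $E_1,E_2$ be fixed orthogonal subspaces of dimensions at most $r_1,r_2\ge1$. Suppose that every $\Pi X_i$ lies in $E_1\oplus E_2$, and that its component in $E_\ell$ has norm at most $\tau_\ell$. Let $P_i$ be $\mathcal F_i$-measurable projectors of rank at most $k$, where $k\ge1$. Then*
$$
\mathcal B:=\mathbb E\sum_i\|P_ig_i\|\,w_i\mathbb 1\{w_i>\sigma\}
\le76\sum_{\ell=1}^2\tau_\ell\min\Big\{N\sqrt k,\ r_\ell\sqrt{k+\log_+(N/r_\ell)}\Big\}.
$$

## 6 REGRET BOUNDS

All upper bounds below hold for every action set, prior mean, and adaptive schedule allowed in Section 2.

### 6.1 Sequential Regret

**Theorem 6 (Sequential regret).** *If $L=1$, then HierTS satisfies*
$$
\mathcal{BR}(m,n)\le C\big[mR_d(\sigma_0,n)+R_d(\sigma_q,mn)\big].
$$
*It also satisfies the explicit bound*
$$
\mathcal{BR}(m,n)\le4\sigma dm\sqrt n+152\,d\Big[m\sigma_0\sqrt{d+\log n}+\sigma_q\sqrt{d+\log(mn)}\Big].
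$$

The proof in Appendix B applies Lemma 3 twice, once task by task and once to the population average.

For long horizons, the leading term is $4\sigma dm\sqrt n$. It has no logarithm and does not depend on the priors. For similar tasks, with $\sigma_0\le\sigma\sqrt{d/n}$, the bound is of order $\sigma_0\sqrt d\,mn+\sigma d\sqrt{mn}$, plus a burn-in $\sigma_qd\sqrt{d+\log(mn)}$ that is paid only once. So the theorem interpolates between $m$ separate bandits and one bandit with $mn$ rounds. It also covers singular $\Sigma_0$, whereas the bound of Hong et al. (2022a) diverges as $\lambda_d(\Sigma_0)\to0$.

### 6.2 Concurrent Regret

**Theorem 7 (Concurrent regret).** *For any $L\le m$, HierTS satisfies*
$$
\mathcal{BR}(m,n)\le C\big[mR_d(\sigma_0,n)+R_d(\sigma_q,mn)\big]+L\sigma_q\sqrt d .
$$

The additional term is the cost of one uninformed round. In Theorem 4 of Hong et al. (2022a), concurrency multiplies the hyper-parameter term by a factor that depends on $L$ and on how well $\mathcal A$ spans $\mathbb R^d$. Their bound also pays order $m\sigma_qd^{3/2}$ for forced exploration, which exceeds our last term by a factor of $dm/L$.

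### 6.3 Effective Dimension

Tasks often differ in only a few directions. Let $T_k=\big(\sum_{j>k}\lambda_j(\Sigma_0)\big)^{1/2}$ and $\bar\sigma^2=\sigma^2+\sigma_0^2+\sigma_q^2$.

**Theorem 8 (Spectral regret).** *For any $L\le m$, HierTS satisfies*
$$
\mathcal{BR}(m,n)\le Cm\min_{0\le k\le d}\big\{R_k(\sigma_0,n)+nT_k\big\}
+2\bar\sigma d\sqrt{mn\log\Big(1+\frac{\sigma_q^2mn}{\sigma^2d}\Big)}+L\sigma_q\sqrt d .
$$

The proof is in Appendix C. If $\Sigma_0$ has rank $k$, the first term is of order $m\sigma k\sqrt n$ for large $n$, a gain of $d/k$ over Theorem 7. If $\sigma=\sigma_0=1$ and $\lambda_j(\Sigma_0)=j^{-2}$, then $k=\min\{d,\lceil n^{1/3}\rceil\}$ makes it $O(mn^{5/6})$ in every dimension. The corresponding term of Hong et al. (2022a) grows without bound in $d$.

### 6.4 Tightness of the Bounds

**Theorem 9 (Lower bound).** *Fix $m,n,d,\sigma,\sigma_0,\sigma_q$, and $L\le m$. Fix any deterministic schedule that visits each task $n$ times and has $|\mathcal S_t|\le|\mathcal S_1|=L$.*

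(a) *There is an instance $(\mathcal A,\mu_q,\Sigma_q,\Sigma_0)$ as in Section 2 on which every algorithm has*
$$
\mathcal{BR}(m,n)\ge c\big[mR_d(\sigma_0,n)+R_d(\sigma_q,mn)+L\sigma_q\sqrt d\big].
$$

(b) *For every $\Sigma_0$, there is an instance with this task covariance on which every algorithm has*
$$
\mathcal{BR}(m,n)\ge\frac m{16}\min_{0\le k\le d}\{\sigma k\sqrt n+nT_k\}.
$$

The proof is in Appendix D. Part (a) matches Theorems 6 and 7 for all parameter values, including the logarithm in the burn-in. If $\sigma_0\le\sigma$, then $R_k(\sigma_0,n)\le3\sigma k\sqrt n$, by the second branch of the minimum when $k\le n$ and by the first otherwise. In that case, part (b) matches the first term of Theorem 8 for every spectrum. These are worst-case statements, and each hard instance has $\Sigma_0=0$ or $\Sigma_q=0$. A particular instance can be easier.

Independent sampling is needed in Theorem 7. Let $m=n=L=d$ and $\mathcal S_t=[m]$, and take
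$$
\mathcal A=\{\pm d^{-1/2}\}^d,\qquad \mu_q=0,\qquad \Sigma_q=I,\qquad \Sigma_0=0,\qquad \sigma=d^{-1/2}.
$$
Theorem 7 gives regret $O(d^{3/2})$. With a shared draw, all tasks play the same action in each round. The agent then faces one bandit with noise $\sigma/\sqrt m$ and pays its regret $m$ times. Inequality (9) in Appendix D holds at every noise level, so this regret is at least $d^{5/2}/16$.

## 7 RELATED WORK

The closest papers are Hong et al. (2022a) and Guan and Xiong (2024). The model and algorithm come from the former, as does the split into task and hyper-parameter uncertainty in Appendix C. The latter removes one logarithmic factor. It also gives gap-dependent logarithmic bounds for a UCB algorithm with finitely many actions, which are not comparable to ours. Thompson sampling in related hierarchies was studied by Kveton et al. (2021), Basu et al. (2021), Wan et al. (2021), and Hong et al. (2022b). Bilaj et al. (2024) design algorithms that learn an unknown affine subspace near which the tasks lie. In Theorem 8, the covariance is known and HierTS exploits it with no tuning.

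For a single task, Russo and Van Roy (2014, 2016) developed the posterior-matching argument behind Lemma 1(b) and the rank inequality used in Appendix C. Zhu et al. (2026) proved the bound $\tilde O(\sigma d\sqrt n+d\sqrt{\operatorname{tr}\Sigma})$ for a prior covariance $\Sigma$, in which the prior enters additively. Our box constructions adapt their lower bounds and those of Rusmevichientong and Tsitsiklis (2010). Gopalan (2026) obtains frequentist regret $O(d\sqrt n)$ for other randomized algorithms. That analysis tracks how rank-one updates reduce a Gaussian-smoothed support function, and is close in spirit to Section 5.3. Hessians of such functions were used earlier for follow-the-perturbed-leader (Abernethy et al., 2014). None of these works shares information among tasks.

Drawing independent posterior samples within a batch is standard in Bayesian optimization (Kandasamy et al., 2018). Nava et al. (2022) analyze it without an initialization phase, for the regret of the best action in each batch. There, all actions concern one function. In Lemma 2, every action counts and concurrent actions belong to different tasks.

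## 8 CONCLUSIONS

The worst-case Bayes regret of hierarchical linear Gaussian bandits is (1), up to a universal constant, and HierTS with independent samples attains it under every schedule. Its per-task regret also adapts to the spectrum of the task covariance.

The analysis relies on Gaussian distributions and a fixed common action set, and we did not optimize the constants. We do not know whether the logarithm in the second term of Theorem 8 is necessary. A tight rate for each fixed pair $(\Sigma_0,\Sigma_q)$ also remains open.

## A Proof of Lemma 5

We count large widths by the standard determinant-doubling argument (Lattimore and Szepesvári, 2020, Chapter 19), and then integrate over the threshold.

Fix $u>0$. Let $v=\max\{u,\sigma\}$, $\mathcal I_u=\{i:w_i>v\}$, $p=|\mathcal I_u|$, and $x_i=\Pi X_i$. For $i\in\mathcal I_u$, the matrix
$$
W_i=I+v^{-2}\sum_{j\in\mathcal I_u,\,j<i}x_jx_j^\top
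$$
satisfies $W_i\preceq I+\Pi G_i\Pi$. So $x_i^\top W_i^{-1}x_i\ge w_i^2>v^2$, and adding $v^{-2}x_ix_i^\top$ at least doubles the determinant. Fischer's inequality, the AM–GM inequality, and $v\ge u$ give
$$
p\log2\le\sum_{\ell=1}^2r_\ell\log\Big(1+\frac{p\tau_\ell^2}{r_\ell u^2}\Big).
$$
If $p>0$, one of the two summands is at least $p/3$. For that $\ell$, apply $\log(1+x)\le x$ and $\log(1+x)\le2x^{1/4}$ in turn. Since $6^{4/3}<11$, we get
$$
u\le2\tau_\ell\qquad\text{and}\qquad p\le11\,r_\ell(\tau_\ell/u)^{2/3}.
$$

Let $\chi_i=\|P_ig_i\|$. It follows that, for any constants $\beta_1,\beta_2\ge0$,
$$
\sum_{i\in\mathcal I_u}\chi_i\le\sum_{\ell=1}^2\mathbb 1\{u\le2\tau_\ell\}\Big[11r_\ell(\tau_\ell/u)^{2/3}\beta_\ell+\sum_{i=1}^N(\chi_i-\beta_\ell)_+\Big].
$$
Because $w_i\mathbb 1\{w_i>\sigma\}=\int_0^\infty\mathbb 1\{i\in\mathcal I_u\}\,du$ and $33\cdot2^{1/3}<42$, integration yields
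$$
\mathcal B\le\sum_{\ell=1}^2\tau_\ell\Big[42r_\ell\beta_\ell+2\sum_{i=1}^N\mathbb E(\chi_i-\beta_\ell)_+\Big].
$$

With $\beta_\ell=0$, the bracket is at most $2N\sqrt k$. Alternatively, let $y=\sqrt{2\log_+(N/r_\ell)}$ and $\beta_\ell=\sqrt k+y$. Gaussian concentration, given $\mathcal F_i$, shows that
$$
\mathbb E(\chi_i-\beta_\ell)_+\le\int_y^\infty e^{-z^2/2}dz\le\sqrt{\pi/2}\,e^{-y^2/2}\le\sqrt{\pi/2}\;r_\ell/N .
$$
The bracket is then at most $(42\sqrt3+\sqrt{2\pi})\,r_\ell\sqrt{k+\log_+(N/r_\ell)}$, and this constant is below $76$. Take the better choice for each $\ell$. ∎

## B Proofs of Theorems 6 and 7

Let $\Pi=I$, $\mathcal V=\mathcal V(I)$, and $\mathcal R=mR_d(\sigma_0,n)+R_d(\sigma_q,N)$. We apply Lemma 5 with $k=d$. The first subspace is block $0$, with $(r_1,\tau_1)=(d,\sigma_q)$. The second consists of blocks $1,\dots,m$, with $(r_2,\tau_2)=(md,\sigma_0)$. For any admissible projectors $P_i$,
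$$
\mathcal B\le76\,\mathcal R\qquad\text{and}\qquad
\mathcal B\le76\,d\Big[m\sigma_0\sqrt{d+\log n}+\sigma_q\sqrt{d+\log N}\Big].
$$

### B.1 Three Bounds on the Virtual Regret

First, $U_i\preceq I$ and Lemma 1(c) give
$$
\mathcal V\le N\sqrt d\,(\sigma_0+\sigma_q). \tag{5}
$$

Second, apply Lemma 3 with $Q=K_i$ and $j=j_i$. Sum over $i$, and use (4) and $\sum_{j\le n}j^{-1/2}\le2\sqrt n$. This gives $\mathcal V\le2\sigma dm\sqrt n+\mathcal V/2+\mathcal B$. As $\mathcal V$ is finite,
$$
\mathcal V\le4\sigma dm\sqrt n+2\mathcal B. \tag{6}
$$

Third, let $\mathcal V_0=\mathbb E\sum_i\operatorname{tr}K_i^0$, which is also finite. Apply Lemma 3 with $Q=K_i^0$ and $j=i$. We have $\operatorname{tr}(P_i(K_i^0-K_i))\le\sqrt d\,\|K_i-K_i^0\|_F$. So (4) and Lemma 4 give
$$
\mathcal V_0\le2\sigma d\sqrt N+\mathcal V_0/2+\sqrt{2d}\,\sigma_0N+\mathcal B .
$$
If $P$ projects on the range of $K_i$, whose dimension is at most $d$, then
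$$
\operatorname{tr}K_i=\operatorname{tr}(PK_i^0)+\operatorname{tr}\big(P(K_i-K_i^0)\big)\le\operatorname{tr}K_i^0+\sqrt d\,\|K_i-K_i^0\|_F .
$$
Lemma 4 now gives $\mathcal V\le\mathcal V_0+\sqrt{2d}\,\sigma_0N$. Since $3\sqrt2<5$,
$$
\mathcal V\le4\sigma d\sqrt N+5\sigma_0\sqrt d\,N+2\mathcal B. \tag{7}
$$

### B.2 Combining the Bounds

There are three cases.

- If $\sigma d\sqrt n\le\sigma_0\sqrt d\,n$, then $\sigma d\sqrt n\le R_d(\sigma_0,n)$, and we use (6).
- Otherwise $mR_d(\sigma_0,n)=\sigma_0\sqrt d\,N$. If also $\sigma d\sqrt N\le\sigma_q\sqrt d\,N$, then $\sigma d\sqrt N\le R_d(\sigma_q,N)$, and we use (7).
- In the remaining case, $\mathcal R$ equals the right-hand side of (5).

In all cases $\mathcal V\le157\,\mathcal R$. When $L=1$, we have $\mathcal{BR}(m,n)=\mathcal V$. This proves the first bound in Theorem 6, and (6) proves the second.

For general $L$, note that $L\sigma_0\sqrt d\le mR_d(\sigma_0,n)$. Lemma 2 then gives $\mathcal{BR}(m,n)\le315\,\mathcal R+L\sigma_q\sqrt d$, which is Theorem 7. ∎

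## C Proof of Theorem 8

Let $\Pi$ project on all blocks except block $0$. We bound the task term $\mathcal V(\Pi)$ and the hyper-parameter term $\mathcal V(I)-\mathcal V(\Pi)$ separately.

### C.1 Task Term

Here $U_i=U_i^\Pi$. We show that, for every $0\le k\le d$,
$$
\mathcal V(\Pi)\le308\,m\big[R_k(\sigma_0,n)+nT_k\big].
$$
Lemma 1(c) gives $\mathcal V(\Pi)\le NT_0\le N(\sigma_0\sqrt k+T_k)$. This suffices if $k=0$ or $\sigma_0\sqrt k\,n\le\sigma k\sqrt n$. In the remaining case, $k\ge1$ and $\sigma k\sqrt n\le R_k(\sigma_0,n)$.

Let $\Pi_k\preceq\Pi$ project each block other than $0$ on the top $k$ eigenvectors of $\Sigma_0$. Let $Q_i\preceq K_i$ be the spectral truncation of $K_i$ to its $k$ largest eigenvalues. With $M=M_{s(i),t(i)}$, the matrix $K_i$ has the same eigenvalues as
$$
M^{1/2}U_iM^{1/2}\preceq M^{1/2}\Pi_kM^{1/2}+M^{1/2}(\Pi-\Pi_k)M^{1/2}.
$$
The first matrix on the right has rank at most $k$, because the range of $M$ lies in that of $\Phi_{s(i)}^\top$ and $\operatorname{rank}(\Pi_k\Phi_{s(i)}^\top)\le k$. By Weyl's inequalities, $\lambda_{k+j}(K_i)$ is at most the $j$-th eigenvalue of the second matrix. Hence $\operatorname{tr}(K_i-Q_i)\le\operatorname{tr}((\Pi-\Pi_k)M)$. Since $\|\Phi_s(\Pi-\Pi_k)\|_F=T_k$, parts (a) and (c) of Lemma 1 give
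$$
\mathbb E\sum_i\operatorname{tr}(K_i-Q_i)\le NT_k .
$$

Apply Lemma 3 with $Q=Q_i$ and $j=j_i$. Because $Q_i\preceq K_i$, its third term is non-positive and its second term is controlled by (4). After rearranging,
$$
\mathcal V(\Pi)\le4\sigma km\sqrt n+2NT_k+2\mathcal B .
$$

In Lemma 5, let $E_1$ be spanned by the top $\min\{2k,d\}$ eigenvectors of $\Sigma_0$ in blocks $1,\dots,m$, and let $E_2$ be the rest of these blocks. Every eigenvalue with index above $2k$ is at most $T_k^2/k$. So we can take $(r_1,\tau_1)=(2km,\sigma_0)$ and $(r_2,\tau_2)=(md,T_k/\sqrt k)$. Then $\mathcal B\le76[2mR_k(\sigma_0,n)+NT_k]$, and the claim follows.

### C.2 Hyper-Parameter Term

Let $D_i=U_i^I-U_i^\Pi$, $V=V_{t(i)}$, and $M=M_{s(i),t(i)}$, so that $0\preceq D_i\preceq V$. By (3), the conditional second moment of $X_i-M(\xi_i'-\hat\xi_{t(i)})$ is $\mathbb E_i[X_iX_i^\top]-MVM$. This matrix is therefore positive semi-definite. Since $\operatorname{rank}M\le d$,
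$$
[\operatorname{tr}(D_iM)]^2\le d\operatorname{tr}(D_iMD_iM)\le d\operatorname{tr}(D_iMVM)\le d\,\mathbb E_i[X_i^\top D_iX_i].
$$

Put $a_i=\sigma^2+X_i^\top U_i^IX_i\le\bar\sigma^2$ and $b_i=\sigma^2+X_i^\top U_i^\Pi X_i$. Then $X_i^\top D_iX_i=a_i-b_i\le\bar\sigma^2\log(a_i/b_i)$. The matrix determinant lemma, Fischer's inequality, and AM–GM on block $0$ give
$$
\sum_i\log\frac{a_i}{b_i}=\log\frac{\det(I+G_{N+1})}{\det(I+\Pi G_{N+1}\Pi)}\le d\log\Big(1+\frac{\sigma_q^2N}{\sigma^2d}\Big).
$$
By the Cauchy–Schwarz inequality,
$$
\mathcal V(I)-\mathcal V(\Pi)\le\bar\sigma d\sqrt{N\log\Big(1+\frac{\sigma_q^2N}{\sigma^2d}\Big)}.
$$
Substitute both terms into Lemma 2. Its last term is at most $LT_0+L\sigma_q\sqrt d$, and $LT_0\le m[R_k(\sigma_0,n)+nT_k]$. This proves the theorem with $C=617$. ∎

## D Proof of Theorem 9

We first consider one task with horizon $n$, parameter $\theta$, and an arbitrary algorithm.

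### D.1 Boxes

Take the prior $\mathcal N(0,\Sigma)$, where $\Sigma=\operatorname{diag}(\tau_1^2,\dots,\tau_d^2)$ and $\tau_1\ge\dots\ge\tau_d\ge0$. Let $\mathcal A=\prod_j\{\pm a_j\}$, where $a_j\ge0$ and $\|a\|\le1$. Denote the posterior mean and covariance in round $t$ by $\hat\theta_t$ and $\hat\Sigma_t$. The expected regret in that round is at least
$$
\sum_ja_j\big(\mathbb E|\theta_j|-\mathbb E|\hat\theta_{t,j}|\big)\ge\sum_ja_j\Big(\sqrt{2/\pi}\,\tau_j-\sqrt{\mathbb E\hat\theta_{t,j}^2}\Big).
$$
Moreover, $\mathbb E[\hat\theta_t\hat\theta_t^\top]=\mathbb E[\Sigma-\hat\Sigma_t]$. With $G=\sigma^{-2}\sum_{l<t}A_lA_l^\top$,
$$
\Sigma-\hat\Sigma_t=\Sigma^{1/2}\big(I-(I+\Sigma^{1/2}G\Sigma^{1/2})^{-1}\big)\Sigma^{1/2}.
$$
This matrix has rank at most $t-1$, and is dominated by both $\Sigma$ and $\Sigma G\Sigma$.

*Noise term.* Let $\varepsilon=\sigma/(2\sqrt n)$ and suppose that $a_j\tau_j\le\varepsilon$ for all $j$. Then $\mathbb E\hat\theta_{t,j}^2\le\tau_j^4na_j^2/\sigma^2\le\tau_j^2/4$. Since $\sqrt{2/\pi}-1/2>1/4$, the regret is at least $nW/4$, where $W=\sum_ja_j\tau_j$. For $\Sigma=\tau^2I$ with $\tau>0$, the choice $a_j=\min\{d^{-1/2},\varepsilon/\tau\}$ gives regret at least
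$$
\tfrac18\min\{\tau\sqrt d\,n,\ \sigma d\sqrt n\}. \tag{8}
$$

*General spectrum.* Let $\Sigma=\Sigma_0$, written in its eigenbasis. Set $a_j=\min\{\varepsilon/\tau_j,\tau_j/\nu\}$ if $\tau_j>0$, and $a_j=0$ otherwise.

Suppose that $\|a\|=1$ for some $\nu>0$, and let $k=|\{j:\tau_j^2\ge\varepsilon\nu\}|$. Then $W=k\varepsilon+T_k^2/\nu$ and $1=\sum_ja_j^2\le W/\nu$. Hence $T_k^2\le\nu W\le W^2$, and $k\varepsilon+T_k\le2W$.

If there is no such $\nu$, then $\|a\|<1$ for all $\nu$. A small $\nu$ gives $W=k\varepsilon$, with $k=\operatorname{rank}\Sigma_0$ and $T_k=0$.

In both cases, the regret is at least $\frac1{16}(\sigma k\sqrt n+nT_k)$ for some $k$.

*Dimension term.* Let $\Sigma=\tau^2I$ and $a_j=d^{-1/2}$. The rank bound gives
$$
\sum_ja_j\sqrt{\mathbb E\hat\theta_{t,j}^2}\le\sqrt{\mathbb E\|\hat\theta_t\|^2}\le\tau\sqrt{t-1}.
$$
So each round with $t-1\le d/4$ has regret at least $\tau\sqrt d/4$. At any noise level, the total is at least
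$$
\tfrac1{16}\min\{\tau\sqrt d\,n,\ \tau d^{3/2}\}. \tag{9}
$$

### D.2 Rarely Optimal Arms

Suppose that $\log n\ge100d$, and let $b=\sqrt{\log n}\ge10$. Take $\mathcal A=\{0,e_1,\dots,e_d\}$ and independent $\theta_j\sim\mathcal N(-b\tau,\tau^2)$. Let $\mathcal E_j$ be the event that $e_j$ is never played, and let $q_j=\mathbb P(\mathcal E_j)$. The trajectory does not depend on $\theta_j$ until $e_j$ is played. Hence $\theta_j$ is independent of the pair $(\mathbb 1\{\mathcal E_j\},(\theta_l)_{l\ne j})$.

The first play of $e_j$ costs at least $(-\theta_j)_+$, because the zero action is available. So the regret is at least $b\tau(d-\sum_jq_j)$.

Next consider the events
$$
\mathcal E_j\cap\{\theta_j\ge\tau\}\cap\{\theta_l\le0\text{ for all }l\ne j\},\qquad j\in[d].
$$
They are disjoint, and the regret on each is at least $n\tau$. Some coordinate of $\theta$ is positive with probability at most $de^{-b^2/2}\le1/4$. Also,
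$$
n\,\mathbb P(\theta_j\ge\tau)\ge(2\pi)^{-1/2}e^{b^2-(b+2)^2/2}\ge b .
$$
So the regret is also at least $b\tau(\sum_jq_j-d/4)$. The average of the two lower bounds is
$$
\tfrac38\,\tau d\sqrt{\log n}. \tag{10}
$$

### D.3 From One Task to the Hierarchy

By the definition of $R_d$,
$$
R_d(\tau,n)\le\min\{\tau\sqrt d\,n,\sigma d\sqrt n\}+\sqrt{101}\min\{\tau\sqrt d\,n,\tau d^{3/2}\}+\tau d\sqrt{\log n}\;\mathbb 1\{\log n\ge100d\}.
$$
Therefore one of the instances behind (8), (9), and (10) has prior covariance $\tau^2I$ and forces regret at least $cR_d(\tau,n)$. The case $\tau=0$ is trivial. We embed single-task instances in three ways.

1. Let $\Sigma_q=0$. The tasks are then independent, so data from other tasks acts only as independent randomization. Any single-task lower bound applies to each of the $m$ tasks. This gives $cmR_d(\sigma_0,n)$. With the general-spectrum box, it also proves part (b).
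2. Let $\Sigma_0=0$. All tasks are then one bandit, and a sequential agent with horizon $mn$ can simulate the concurrent agent. This gives $cR_d(\sigma_q,mn)$.
3. Let $\Sigma_0=0$, $\Sigma_q=\sigma_q^2I$, $\mu_q=0$, and $\mathcal A=\{\pm d^{-1/2}\}^d$. The $L$ actions of the first round are independent of $\mu_*$. Their regret is $\sqrt{2/\pi}\,L\sigma_q\sqrt d$.

The largest of the three terms in (1) is at least a third of their sum. The corresponding instance proves part (a). ∎
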